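# Counting the Grafts of a Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuznets and Lellmann obtain the modal logic K5 by grafting a hypersequent calculus for S5 onto a sequent. Other calculi for S5 yield other logics, and we ask how many *grafts* a given logic has. For consistent normal extensions of S4 with the finite model property we give a complete answer. There is one graft if the logic has the disjunction property, there are $\aleph_0$ grafts if its frames omit a member of each of seven explicit families, and there are $2^{\aleph_0}$ grafts otherwise. In the second case, which includes all extensions of S4.3, every graft is finitely axiomatisable and coNP-complete. The proof rests on a characterisation of the extensions of S4 whose finite, not necessarily rooted, frames are well-quasi-ordered by reducibility. We also count the grafts of the consistent tabular logics and of the fifteen logics of the modal cube.

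## 1 Introduction

The *grafted hypersequents* of Kuznets and Lellmann [KL16] turn a calculus for one modal logic into a calculus for another. A sequent, the *trunk*, is joined by two transfer rules to a hypersequent, the *crown*. Reasoning in the crown with rules for S5 produces K5, and reasoning there with rules for KT produces the logic $\mathsf{KT}_\Box$ of shift reflexivity. Kuznets and Lellmann point out that other hypersequent calculi could take the place of these.

The outcome, however, is not determined by the logic of the crown. Their calculus for S5 derives the hypersequent $\Box p \Rightarrow \mid \Rightarrow p$, which the transfer rules convert into the axiom

$$(5)\quad \Diamond\Box p\to\Box p\ .$$

A calculus can be sound and complete for S5 without deriving this hypersequent, and then its graft is not K5. So each logic has a whole family of grafts. How large is this family, and are its members all as well behaved as K5?

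In this article, we answer these questions above S4. The dividing line is a condition on finite frames that we call *slenderness*, and which amounts to omitting a member of each of seven families of frames. We show that a consistent normal logic $L\supseteq\mathsf{S4}$ with the finite model property has

- exactly one graft, if it has the disjunction property;
- exactly $\aleph_0$ grafts, all finitely axiomatisable and coNP-complete, if it is slender;
- $2^{\aleph_0}$ grafts, and hence undecidable ones, in all other cases.

Examples are S4, S4.3, and S4.2 respectively. Without assuming the finite model property, we show that all grafts of all extensions of $L$ are decidable iff they are all coNP-complete iff $L$ is slender. Our crown calculi may use cut, whereas the trunk is always cut-free.

Informally, a hypersequent inspects several worlds that need not have a common root. Thus grafts are governed by frames that need not be rooted. These admit so many infinite antichains that the logics which avoid them can be described completely.

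**Related Work.** Hypersequents can be read as multiple-conclusion rules without premisses, and Lemma 2.2 below is a case of the known completeness theory for such rules [Jeř09, BG14]. We are not aware of an earlier attempt to count the hypersequent calculi, or the grafts, of a fixed logic.

The closest results concern extensions of a logic. All consistent normal extensions of S4.3 have the finite model property [Bul66], are finitely axiomatisable [Fin71], and are coNP-complete [Spa93]. Dzik and Wojtylak extended the first two results to single-conclusion consequence relations over S4.3 [DW16]. The corresponding results for K5 are in [NT85, HR07]. Section 5 extends the three theorems on S4.3 to hypersequent calculi and to all slender logics, and Section 6 shows that the resulting theorem holds for no larger class above S4 that is closed under extensions. Well-quasi-orders of *rooted* frames have been used to prove finite axiomatisability in further special cases, see, e.g., [Zha23, Cit25].

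Several of our tools are borrowed. Characteristic formulae and their use with antichains are due to Jankov [Jan68] and Fine [Fin74]. Our antichains for forks, diamonds, and towers are non-rooted variants of familiar ones, see [KG70, CZ97]. Lemma 4.1 combines the minimal bad sequence argument [NW63] with the Gröbner basis argument for Noetherianity up to symmetry. The latter goes back to Cohen [Coh87] and has been developed for trees and other structures in [Bar15, GL24].

**Preliminaries and Notation.** We use the language of [KL16], and refer to [CZ97] for standard facts. A *logic* is a consistent normal modal logic. We write $\Box^{\le m}A$ for $\bigwedge_{0\le i\le m}\Box^iA$. An *$L$-model* is a Kripke model in which all theorems of $L$ are true at all worlds. A logic $L\supseteq\mathsf{S4}$ has the *disjunction property* if $\Box A_1\vee\dots\vee\Box A_n\in L$ implies that some $A_i\in L$.

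We say that $x$ *sees* $y$ if $xRy$. The *cone* ${\uparrow}x$ is the subframe generated by $x$, and $\sqcup$ denotes disjoint union. A *reduction* of $G$ to $F$ is a p-morphism from a generated subframe of $G$ onto $F$. If one exists, we call $F$ a *reduct* of $G$ and write $F\preceq G$. This is a well-founded partial order on finite frames up to isomorphism.

In an S4-frame, the *depth* of a world or cluster is the largest number of clusters in a chain in its cone. The clusters of one depth form a *level*. We need the following fact [CZ97, Section 8.6]. In the canonical model of a logic $L\supseteq\mathsf{S4}$ over finitely many variables, for each $d$ only finitely many worlds have depth at most $d$, and every other world sees a world of depth $d+1$.

An infinite sequence in a quasi-order is *bad* if there are no $i<j$ with $q_i\le q_j$. A *well-quasi-order* (wqo) is a quasi-order without bad sequences. Finite products of wqos are wqos, and so are finite words over a wqo under subsequence embedding, by Higman's Lemma [Hig52].

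## 2 Grafts of a Logic

Since we are interested in what a calculus derives, we identify it with its set of derivable hypersequents.

**Definition 2.1** (Calculi)**.** A *calculus* is a set $C$ of non-empty hypersequents that does not contain the empty sequent $\Rightarrow$, contains the initial structures, and is closed under uniform substitution, the classical propositional rules, internal and external weakening and contraction, cut, and the rules

$$\frac{\mathcal H\mid A_1,\dots,A_n\Rightarrow B}{\mathcal H\mid \Box A_1,\dots,\Box A_n\Rightarrow\Box B}\ \mathsf K_n\qquad(n\ge0)\ .$$

It is *finite* if it is the least calculus containing some finite set of hypersequents. Its logic is $\mathrm{Log}(C):=\{A: (\Rightarrow A)\in C\}$. We call $C$ a calculus *for* $L$ if $\mathrm{Log}(C)=L$, and a calculus *over* $L$ if $\mathrm{Log}(C)\supseteq L$.

Replacing a component $\Gamma\Rightarrow\Delta$ with $\Rightarrow\bigwedge\Gamma\to\bigvee\Delta$ does not affect membership in a calculus. Thus we often treat components as formulae and write $A_1\mid\dots\mid A_n$.

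A hypersequent *holds* in a model if one of its components is true at all worlds, and is *valid* in a frame if it holds under all valuations. This gives the notions of $C$-model and $C$-frame. All the above rules preserve holding in a model. Hence the hypersequents whose substitution instances all hold in a given non-empty class of models form a calculus. In particular, the hypersequents valid in a non-empty class $\mathcal K$ of frames form a calculus $\mathrm{Th}(\mathcal K)$.

**Lemma 2.2** (Completeness)**.** *Let $C$ be a calculus for $L$.*

1. *Every hypersequent outside $C$ fails in some $C$-model, which can be taken reflexive and transitive if $L\supseteq\mathsf{S4}$.*
2. *Every rooted $L$-model is a $C$-model.*

*Proof.* Let $A_1\mid\dots\mid A_n\notin C$. Extend $\{A_1,\dots,A_n\}$ to a maximal set $\Delta$ of formulae no finite subset of which, read as a hypersequent, is in $C$. Let $\Theta$ be the complement of $\Delta$. Then $B\in\Theta$ iff $\Delta_0\mid B\in C$ for some finite $\Delta_0\subseteq\Delta$. So $\Theta$ contains $L$ and is closed under modus ponens and necessitation. The formulae true throughout the canonical model of maximal consistent supersets of $\Theta$ are therefore exactly those of $\Theta$. Every member of $C$ has a component in $\Theta$, and no $A_i$ is in $\Theta$. This proves the first claim.

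If $A_1\mid\dots\mid A_n\in C$, then $\bigvee_i\Box^{\le m}A_i\in L$ for all $m$ by the first claim. Hence the $A_i$ cannot all be refuted in one rooted $L$-model. □

Recall that a grafted hypersequent $\Gamma\Rightarrow\Delta\parallel A_1\mid\dots\mid A_n$ is interpreted as $\bigwedge\Gamma\to\bigvee\Delta\vee\bigvee_i\Box A_i$. The *trunk rules* of [KL16, Figure 1] are the initial structures, propositional rules, weakening, and contraction acting on $\Gamma\Rightarrow\Delta$, together with

$$\frac{\Gamma\Rightarrow\Delta\parallel\mathcal H\mid\ \Rightarrow A}{\Gamma\Rightarrow\Delta,\Box A\parallel\mathcal H}\ \Box_R\qquad\qquad\frac{\Gamma\Rightarrow\Delta\parallel\mathcal H\mid\Sigma,A\Rightarrow\Pi}{\Gamma,\Box A\Rightarrow\Delta\parallel\mathcal H\mid\Sigma\Rightarrow\Pi}\ \Box_L\ .$$

**Definition 2.3** (Grafts)**.** The *graft* $\mathrm{Gr}(C)$ of a calculus $C$ is the set of formulae $A$ such that $\Rightarrow A$ is derivable by the trunk rules from the structures $\Rightarrow\ \parallel\mathcal H$ with $\mathcal H\in C$. A *graft of $L$* is the graft of a calculus for $L$. A *grafted $C$-model* is obtained from a $C$-model by adding a new irreflexive world, its *root*, which has an arbitrary valuation, sees an arbitrary set of old worlds, and is seen by none.

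The systems of [KL16] for K5 and $\mathsf{KT}_\Box$ are of this form, because their crown rules are only applied above their trunk rules [KL16, Lemma 4.1].

**Theorem 2.4** (Grafting)**.** *The set $\mathrm{Gr}(C)$ consists of the formulae true at the roots of all grafted $C$-models, and is a logic. Moreover,*

$$A_1\mid\dots\mid A_n\in C\quad\text{iff}\quad\Box A_1\vee\dots\vee\Box A_n\in\mathrm{Gr}(C)\ .$$

*In particular, distinct calculi have distinct grafts.*

*Proof.* The structures $\Rightarrow\ \parallel\mathcal H$ with $\mathcal H\in C$ are true at all roots, and the trunk rules preserve truth at a world. This gives soundness.

For completeness, apply the propositional trunk rules and $\Box_R$ backwards to $\Rightarrow A$ as long as possible. The conclusion of each of these rules is equivalent to the conjunction of its premisses. Every leaf has the form

$$P,\Box\Gamma\Rightarrow Q\parallel\ \Rightarrow B_1\mid\dots\mid\ \Rightarrow B_n$$

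with $P,Q$ consisting of variables and $\bot$. Call $\Gamma\Rightarrow B_1\mid\dots\mid\Gamma\Rightarrow B_n$ its *residue*. If the residue is in $C$, the leaf is derivable by $\Box_L$, contraction, and weakening. So if $A\notin\mathrm{Gr}(C)$, some leaf is not initial and has a residue outside $C$. Take a $C$-model with worlds $x_1,\dots,x_n$ refuting the components of this residue, where possibly $n=0$. A root that sees exactly the $x_i$ and satisfies exactly the variables in $P$ refutes the leaf, and hence $A$.

It follows that $\mathrm{Gr}(C)$ is consistent, contains K, and is closed under modus ponens and substitution. Each world $x$ of a $C$-model satisfies the same formulae as a root with the valuation and successors of $x$. So members of $\mathrm{Gr}(C)$ are true throughout all $C$-models, which gives closure under necessitation. The displayed equivalence follows from Lemma 2.2 by letting the root see all worlds. □

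**Corollary 2.5.** *Every logic $L$ has a least calculus, consisting of the hypersequents with a component in $L$, and a greatest calculus $C^{\max}_L$, consisting of those that hold in all rooted $L$-models. Hence $L$ has exactly one graft iff any finitely many non-theorems of $L$ are refuted in a single rooted $L$-model. For $L\supseteq\mathsf{S4}$ this is equivalent to the disjunction property.*

*Proof.* The first set consists of the hypersequents holding in all $L$-models, since these are closed under disjoint unions. So both sets are calculi for $L$. They are extremal by external weakening and Lemma 2.2. In a rooted S4-model, $A$ is refuted somewhere iff $\Box A$ is false at the root. □

Note that $A_1\mid\dots\mid A_n\in C^{\max}_L$ iff $\bigvee_i\Box^{\le m}A_i\in L$ for all $m$. So if $L$ is Kripke complete, $C^{\max}_L$ is the calculus of its rooted frames. For instance, K5 is the greatest graft of S5.

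To tell calculi apart we use characteristic hypersequents. For a finite frame $F$ take variables $p_x$ for $x\in F$. Let $\delta_F$ say that exactly one $p_x$ is true, that $p_x\to\Diamond p_y$ if $x$ sees $y$, and that $p_x\to\neg\Diamond p_y$ otherwise. Let $\mathcal J_m(F)$ have the components $\Box^{\le m}\delta_F,p_x\Rightarrow$ for $x\in F$.

Suppose that $G$ is *$m$-transitive*, i.e., whatever is reachable from a world is reachable in at most $m$ steps. Then the worlds satisfying $\Box^{\le m}\delta_F$ form a generated subframe, on which the $p_x$ describe a p-morphism into $F$. Conversely, every reduction can be so described. Thus

$$G\text{ refutes }\mathcal J_m(F)\quad\text{iff}\quad F\preceq G\ .\tag{1}$$

For S4-frames we take $m=1$ and omit it.

## 3 Slender Logics

**Definition 3.1** (Slenderness)**.** Let $k\ge2$. Worlds and clusters of depth at most $k$ are called *shallow*, and the others *deep*. A finite rooted S4-frame is *$k$-slender* if

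- (S1) each level contains at most $k$ clusters;
- (S2) each deep world is seen by all worlds of greater depth;
- (S3) among any $k$ consecutive non-empty levels, some level consists of a single cluster.

A class of such frames is *slender* if, for some $k$, all its members are $k$-slender. A logic $L\supseteq\mathsf{S4}$ is *slender* if the class of its finite rooted frames is.

Extensions of slender logics are slender. Examples are S4.3 and the extensions of S4 that have both finite depth and finite width. The ways of failing to be slender are as follows.

**Definition 3.2** (The seven families)**.** For $n\ge1$ and $\varepsilon\in\{0,1\}$ we define the following posets *of index $n$*, in each case taking the reflexive transitive closure.

- The *fork* has a root that sees worlds $y_1,\dots,y_n$.
- The *diamond* is the fork with an additional top seen by all worlds.
- The *$\varepsilon$-hook* has a chain $c_0,\dots,c_{n+1}$ in which $c_{i+1}$ sees $c_i$, a world $y$ seeing $c_{n-1}$, and a root seeing $y$ and $c_{n+1}$. If $\varepsilon=1$, the root also sees a world $u$ that sees $y$ and $c_n$.
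- The *tower* has a top, pairs $\{a_i,b_i\}$ for $1\le i\le n$, and a root. Both $a_i$ and $b_i$ see the top and all worlds in pairs of smaller index.
- The *$\varepsilon$-comb* has a chain $c_0,\dots,c_n$ and leaves $\ell_1,\dots,\ell_n$, where $c_i$ sees $c_{i-1}$ and $\ell_i$ for $i\ge1$. The leaves see $c_0$ iff $\varepsilon=1$.

In each of the seven families, the member of index $n$ is a proper reduct of that of index $n+1$.

**Proposition 3.3** (Obstructions)**.** *Let $\mathcal D$ be a class of finite rooted S4-frames closed under rooted reducts. Then $\mathcal D$ is slender iff it omits a member of each of the seven families.*

*Proof.* For given $k$, large forks, diamonds, and combs violate (S1), large hooks violate (S2), and large towers violate (S3).

Conversely, suppose that $\mathcal D$ is not slender. It suffices to find in $\mathcal D$ members of the families of arbitrarily large index. Collapsing clusters is a reduction, so we only consider posets. Collapsing an upward closed set to a single world is a reduction as well. Each of (S1)–(S3) becomes weaker as $k$ grows, so one of the following cases applies.

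**Case 1: the number of immediate successors is unbounded.** In the cone of a world with at least $2n$ immediate successors, choose $n$ of them that are all maximal or all non-maximal. Collapse the remaining worlds other than the root. The result is a fork or diamond of index at least $n$.

**Case 2: (S2) fails for every $k$.** For arbitrarily large $n$, some frame has a world $v$ of depth $n+1$ such that the set $Z$ of worlds of greater depth not seeing $v$ is non-empty. Let $r$ be maximal among the worlds that see both $v$ and a member of $Z$. On ${\uparrow}r$, map

- the worlds of depth $i\le n$ to $c_{i-1}$;
- the worlds whose only successor of depth $n+1$ is $v$ to $y$;
- the other worlds of depth $n+1$ to $c_n$, and those of $Z$ to $c_{n+1}$;
- $r$ to the root, and all remaining worlds to $u$.

The remaining worlds see $v$ and another world of depth $n+1$, but by the choice of $r$ see no member of $Z$. Every world sees worlds of all smaller depths. Hence this is a reduction to a hook of index $n$, with $\varepsilon=1$ iff there are remaining worlds.

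In the last two cases, every world has at most $b$ immediate successors and (S2) holds for a fixed $k$. By (S2), each deep level then has at most $b$ worlds.

**Case 3: (S3) fails for every parameter.** For every $n$, some frame has $n$ consecutive deep levels with at least two worlds each. Take the cone of a world of the next greater depth, map each of these levels onto a pair, and collapse all worlds of smaller depth. By (S2), this is a reduction to the tower of index $n$.

**Case 4: (S1) fails for every parameter.** Then the number of shallow worlds is unbounded. In a given frame, let $M$ be the set of shallow worlds seen by no other shallow world. The cones of these worlds have size at most $(b+1)^k$ and cover the shallow worlds, so $|M|$ is unbounded. Choose $M_0\subseteq M$ containing at least half of $M$, such that its members are all maximal ($\varepsilon=0$) or all non-maximal ($\varepsilon=1$).

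For $v\in M_0$ let $e(v)>k$ be the least depth of a world properly seeing $v$. Such a world has $v$ as an immediate successor, so $e$ takes each value at most $b^2$ times. Thus the number $n$ of its values $d_1<\dots<d_n$ is unbounded. Map $v\in M_0$ to $\ell_i$ if $e(v)=d_i$. Map every other world $x$ to $c_i$, where $i$ is greatest such that $x$ sees a world mapped to $\ell_i$, or $i=0$ if there is none.

This map to the $\varepsilon$-comb preserves the relation, and the back condition is clear for worlds mapped to leaves or to $c_0$. Let $x$ be mapped to $c_i$ with $i\ge1$, so that its depth is at least $d_i$. For $1\le j<i$, some world of depth $d_j$ sees a world mapped to $\ell_j$. That world of depth $d_j$ is mapped to $c_j$, and $x$ sees it by (S2). Finally, $x$ sees a world of depth 2, whose maximal successors are outside $M$ and so are mapped to $c_0$. Hence we have a reduction to a comb of index $n$. □

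## 4 Well-Quasi-Ordering

A frame with slender cones can be cut into pieces of bounded size which are arranged in a forest. The difficulty is that the pieces overlap, even when they are far apart in the forest. We record the overlaps by names.

Let $Q$ be a wqo. A *forest* is a finite rooted forest with labels in $Q$ and a linear order on each set of siblings, where the roots also count as siblings. An *embedding* is an injection that does not decrease labels, maps proper descendants to proper descendants, and maps siblings to siblings in the same order. Embeddings compose and preserve the depth-first order. For a fixed $m$, a *naming* of a forest $T$ is a map $\nu:T\times\{1,\dots,m\}\to\mathbb N$.

**Lemma 4.1** (Named forests)**.** *For every infinite sequence $(T_n,\nu_n)$ of named forests there are $i<j$ and an embedding $\sigma:T_i\to T_j$ such that, for all $x,y,a,b$,*

$$\nu_j(\sigma x,a)=\nu_j(\sigma y,b)\quad\text{implies}\quad\nu_i(x,a)=\nu_i(y,b)\ .\tag{2}$$

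*Proof.* We first disregard the names. Suppose there is a bad sequence. Choose one, $T_1,T_2,\dots$, in which each term has the least possible size given the previous terms. For a root $x$ of $T_n$, let $T_n^x$ be the forest of its proper descendants. It is smaller than $T_n$ and embeds into it.

These forests form a wqo. Otherwise take a bad sequence $U_1,U_2,\dots$ of them, with $U_i$ coming from $T_{n_i}$. After dropping an initial segment, $n_1$ is the least of the $n_i$. Then $T_1,\dots,T_{n_1-1},U_1,U_2,\dots$ is bad, contradicting minimality. Now regard $T_n$ as the word of pairs (label of $x$, $T_n^x$), where $x$ ranges over its roots. Higman's Lemma gives an embedding $T_i\to T_j$ with $i<j$, a contradiction. Thus forests over any wqo form a wqo.

Now suppose that $(T_n,\nu_n)$ is a counterexample to the lemma. In the polynomial ring over $\mathbb Q$ with variables $t_{x,a}$ for $x\in T_n$ and $a\le m$, put

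$$f_n:=\prod_{\nu_n(x,a)\ne\nu_n(y,b)}(t_{x,a}-t_{y,b})\ .$$

Embeddings act on polynomials by renaming variables. Let $I_n$ be the ideal of this ring generated by all $\sigma(f_i)$ with $i<n$ and $\sigma:T_i\to T_n$ an embedding. Since (2) always fails, these generators vanish at the point $t_{x,a}=\nu_n(x,a)$. As $f_n$ does not vanish there, $f_n\notin I_n$.

Order the variables by the depth-first order and then by $a$, and order monomials lexicographically. Choose $g_n\in f_n+I_n$ with the least leading monomial. Add to the label of each $x\in T_n$ the exponents of $t_{x,1},\dots,t_{x,m}$ in this monomial. The first part of the proof, applied to $Q\times\mathbb N^m$, gives $i<j$ and an embedding $\sigma$ that takes the leading monomial of $g_i$ to a divisor of that of $g_j$. Since $\sigma$ preserves the order of the variables, this divisor is the leading monomial of $\sigma(g_i)$. Moreover $\sigma(g_i)\in I_j$, because embeddings compose. Subtracting a multiple of $\sigma(g_i)$ from $g_j$ lowers its leading monomial, contradicting the choice of $g_j$. □

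The next observation allows us to work with posets of clusters.

**Lemma 4.2.** *For finite S4-frames, $F\preceq G$ iff there is a reduction $g$ of the poset of clusters of $G$ to that of $F$ such that $|z|\ge|g(z)|$ for every cluster $z$ that is maximal in its fibre $g^{-1}(g(z))$.*

*Proof.* A reduction of frames induces one of posets of clusters, and by the back condition it maps a cluster maximal in its fibre onto its image. Conversely, map each cluster $z$ into $g(z)$, and do so surjectively if $z$ is maximal in its fibre. □

**Theorem 4.3** (Well-quasi-ordering)**.** *For every $k$, the finite S4-frames all of whose cones are $k$-slender are well-quasi-ordered by $\preceq$.*

*Proof.* Throughout the proof we work with clusters in place of worlds.

**From frames to forests.** A *gate* of $x$ is a deep cluster of ${\uparrow}x$, other than $x$, which is alone on its level in ${\uparrow}x$. By (S2):

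$(*)$ If $y\in{\uparrow}x$ is deep, its gates are the gates of $x$ of smaller depth than $y$.

Let the parent $\pi(x)$ be the gate of $x$ of greatest depth, if $x$ has a gate. This turns the clusters into a forest in which, by $(*)$, the proper ancestors of $x$ are its gates. Order siblings arbitrarily.

If $x$ has no parent, let $\mathrm{Loc}(x)=\mathrm{Own}(x):={\uparrow}x$. Otherwise let $\mathrm{Loc}(x)$ consist of the clusters of ${\uparrow}x$ that are shallow or have at least the depth of $\pi(x)$, and let $\mathrm{Own}(x):=\mathrm{Loc}(x)\setminus\{\pi(x)\}$. In the latter case, (S2) gives

$${\uparrow}x=\mathrm{Own}(x)\cup{\uparrow}\pi(x)\ .$$

By (S1) and (S3), $|\mathrm{Loc}(x)|\le m:=2k^2$. By $(*)$, each deep member of $\mathrm{Own}(x)$ has the same parent as $x$, or none if $x$ has none.

Enumerate $\mathrm{Loc}(x)$, possibly with repetitions, as $x_1=x,x_2,\dots,x_m$, and use these clusters as the names of $x$. The label of $x$ records which $x_a$ are equal, which see each other, which are shallow, which (if any) is $\pi(x)$, and the sizes $|x_a|$. One label is below another if the sizes do not decrease and all other data agree. This is a wqo.

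Given an infinite sequence of frames, Lemma 4.1 yields a frame $F$, a later frame $G$, and an embedding $\sigma$ between their forests satisfying (2). We show that $F\preceq G$.

**Defining the reduction.** Suppose that $p\in F$ has children. Their images have a common parent $p'$, which is $\sigma p$ or a descendant of $\sigma p$. Let $I_p$ be the path from $\sigma p$ to $p'$ in the forest of $G$. These paths are pairwise disjoint. Indeed, if $q$ is a proper descendant of $p$, then $\sigma q$ is a proper descendant of $p'$, and nodes incomparable in the forest have incomparable images.

Let $\mathrm{Gap}(p)$ consist of the clusters of ${\uparrow}p'$ of greater depth than $\sigma p$. They are deep and see $\sigma p$, and by $(*)$ their parents lie in $I_p\setminus\{p'\}$. So the gaps are pairwise disjoint. They are also disjoint from all sets $\mathrm{Own}(\sigma x)$, whose members have no parent or a parent of the form $q'$. Put

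$$g((\sigma x)_a):=x_a\ \text{ for }x_a\in\mathrm{Own}(x),\qquad\qquad g(z):=p\ \text{ for }z\in\mathrm{Gap}(p)\ .$$

By (2) and disjointness, $g$ is well defined. It is surjective since $g(\sigma x)=x$.

**Verification.** We show by induction on the number of ancestors of $x$ that $g$ is defined on ${\uparrow}\sigma x$ and that $g[{\uparrow}z]={\uparrow}g(z)$ for all $z\in{\uparrow}\sigma x$. If $x$ has no parent, the labels ensure that $g$ restricts to an isomorphism from ${\uparrow}\sigma x$ to ${\uparrow}x$.

Let $\pi(x)=p$. Comparing the labels of $x$ and $\sigma x$ shows that $p$ and $p'$ see equally many shallow clusters. Comparing those of $p$ and $\sigma p$ shows the same for $p$ and $\sigma p$. Since $p'$ sees $\sigma p$, these two see the same shallow clusters. Together with (S2), this gives

$${\uparrow}p'=\mathrm{Gap}(p)\cup{\uparrow}\sigma p\ .$$

The claim holds on ${\uparrow}\sigma p$ by the induction hypothesis. It then holds on $\mathrm{Gap}(p)$, whose members see $\sigma p$ and are mapped to $p$. In particular $g(p')=p$, so $g$ restricts to an isomorphism from $\mathrm{Loc}(\sigma x)$ to $\mathrm{Loc}(x)$ that preserves shallowness and deepness.

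It remains to consider $z\in\mathrm{Own}(\sigma x)$. If $z$ is shallow, its cone lies in $\mathrm{Loc}(\sigma x)$. If it is deep, its cone is the union of ${\uparrow}p'$ and ${\uparrow}z\cap\mathrm{Loc}(\sigma x)$. The corresponding descriptions hold for $g(z)$ in $F$, so the claim follows in both cases.

Thus $g$ is a reduction. No member of a gap is maximal in its fibre, and every other cluster in the domain is at least as large as its image. Lemma 4.2 now applies. □

## 5 Axiomatisability, Decidability, Complexity

Slenderness only constrains the finite frames of a logic. To use Theorem 4.3 we must show that these frames determine every calculus over it.

**Lemma 5.1** (Small frames)**.** *Let $C$ be a calculus for a slender logic $L$. Every hypersequent $\mathcal H\notin C$ is refuted in a finite $C$-frame of size $\mathcal O(|\mathcal H|^3)$.*

*Proof.* Let $k$ witness slenderness, and let $\mathcal H=A_1\mid\dots\mid A_n$ fail in a reflexive transitive $C$-model $M$. Let $\Sigma$ be the set of subformulae of the $\Box A_i$, and let $\Box B_1,\dots,\Box B_s$ be its boxed members.

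**Regions.** In the canonical model of $L$ over variables $q_1,\dots,q_s$, let $N$ be the generated submodel of worlds satisfying all $\Box(q_j\to\Box q_j)$. It is a poset, since worlds in one cluster of $N$ satisfy the same formulae. Put $d:=k+k(s+k^2+2)$. We claim that all worlds of $N$ have depth less than $d$.

Otherwise some world has depth exactly $d$. Its cone is finite and all its subsets are definable. So it is an $L$-frame, and therefore $k$-slender. By (S3), it has $s+k^2+2$ deep worlds that are alone on their levels. Along this chain, the set of true variables changes at most $s$ times and the set of visible shallow worlds at most $k^2$ times. Hence two of its members $u,v$, with $u$ properly seeing $v$, agree on both sets. Let $u$ see $w$, where the depth of $w$ exceeds that of $v$ by one. Then $w$ sees $v$, has the valuation of $v$, and satisfies ${\uparrow}w=\{w\}\cup{\uparrow}v$ by (S2). So $w$ and $v$ satisfy the same formulae, a contradiction.

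Thus $N$ is finite, with cones of size at most $kd$. Interpret $q_j$ in $M$ as $\Box B_j$, and send each world of $M$ to its resulting theory in $N$. As $N$ is finite, this is a p-morphism with definable fibres. We call its non-empty fibres *regions* and order them as in $N$.

**Types.** The *type* of a world is the set of members of $\Sigma$ true at it. All types in one region $D$ contain the same boxed formulae. For $x\in D$, let $T(x)$ be the set of types of worlds in $D\cap{\uparrow}x$. Call $x$ *settled* if $T$ is constant on $D\cap{\uparrow}x$. Every world of $D$ sees a settled world of $D$.

Choose a settled $x_D\in D$ with $|T(x_D)|$ least. Choose a non-empty $T_D\subseteq T(x_D)$ of size at most $s+1$ which, for each $j$, contains a type omitting $B_j$ whenever $T(x_D)$ does. For each set $T$ of the form $T(x)$ with $x\in D$ settled, fix a surjection $h_{D,T}:T\to T_D$. Define $f(x):=(D,\tau)$, where $\tau$ is the image under $h_{D,T(x)}$ of the type of $x$ if $x$ is settled, and a fixed member of $T_D$ otherwise.

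Every world of $D$ sees a settled one, and so sees preimages of all $(D,\tau)$ with $\tau\in T_D$. Hence $f$ is a p-morphism onto the finite frame $F$ of these pairs, in which $(D,\tau)$ sees $(D',\tau')$ iff $D$ sees $D'$. The fibres of $f$ are definable in $M$. So every valuation on $F$ pulls back to a substitution instance of the valuation of $M$, and $F$ is a $C$-frame.

**Truth.** Give $(D,\tau)$ the variables of $\tau$. We show by induction that a member of $\Sigma$ is true at $(D,\tau)$ iff it belongs to $\tau$. Only the modal case needs comment. If $\Box B_j\in\tau$, then $B_j$ is true throughout all regions seen by $D$. If $\Box B_j\notin\tau$, let $D'$ be maximal among the regions seen by $D$ in which $\Box B_j$ is false. Then $x_{D'}$ sees a world refuting $B_j$, which lies in $D'$ by maximality. So some type in $T_{D'}$ omits $B_j$, as required.

Each $\Box A_i$ is false in some region, so each $A_i$ is refuted in $F$. The subframe generated by one refuting world for each $i$ has at most $nkd(s+1)$ worlds. □

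**Theorem 5.2** (Finite axiomatisability)**.** *Every calculus $C$ over a slender logic is finite, and $\mathrm{Gr}(C)$ is finitely axiomatisable.*

*Proof.* The logic $L:=\mathrm{Log}(C)$ is slender. Let $\mathcal D$ consist of the finite rooted S4-frames all of whose proper rooted reducts are $L$-frames. It is closed under rooted reducts. If it included one of the seven families, then all members of that family would be $L$-frames. So $\mathcal D$ is slender by Proposition 3.3.

Consider the finite S4-frames that are $\preceq$-minimal among those that are not $C$-frames. They form an antichain, and all their cones belong to $\mathcal D$. By Theorem 4.3 there are only finitely many of them, say $G_1,\dots,G_r$. Let $C_0$ be the calculus generated by the axioms (T) and (4) and the hypersequents $\mathcal J(G_i)$. By (1), $C_0$ and $C$ have the same finite frames. By Lemma 2.2, the finite rooted frames of $\mathrm{Log}(C_0)$ are $C_0$-frames, and hence $L$-frames. So $\mathrm{Log}(C_0)$ is slender too. Lemma 5.1 applies to both calculi and gives $C=C_0$.

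Let $\Lambda$ be the logic axiomatised by the formulae $\Box\Box A_1\vee\dots\vee\Box\Box A_n$, where $A_1\mid\dots\mid A_n$ is one of the $\mathcal J(G_i)$, together with $\Box(\Box p\to p)$ and $\Box(\Box p\to\Box\Box p)$. Then $\Lambda\subseteq\mathrm{Gr}(C)$ by Theorem 2.4. Conversely, take a world $w$ of the canonical model of $\Lambda$. If $w$ has successors, they generate a submodel throughout which all instances of (T) and (4) are true. By the remaining axioms, all instances of the $\mathcal J(G_i)$ hold in it, so it is a $C$-model. Thus $w$ satisfies the same formulae as the root of a grafted $C$-model, which is also clear if $w$ has no successors. Hence $\mathrm{Gr}(C)\subseteq\Lambda$. □

**Theorem 5.3** (Decidability and complexity)**.** *The graft of every calculus $C$ over a slender logic is coNP-complete.*

*Proof.* Hardness holds because the box-free members of $\mathrm{Gr}(C)$ are the tautologies. By the proof of Theorem 2.4, $A\notin\mathrm{Gr}(C)$ iff some branch of the backwards decomposition of $\Rightarrow A$ ends in a non-initial leaf whose residue is not in $C$. Branches have linear length and residues have at most quadratic size. We guess such a branch and, if the residue is non-empty, a model of polynomial size refuting it, as provided by Lemma 5.1. We then check that its frame $F$ is an S4-frame with $k$-slender cones, for the $k$ belonging to $\mathrm{Log}(C)$, and that $G_i\not\preceq F$ for the frames $G_1,\dots,G_r$ of the previous proof.

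It remains to decide $G\preceq F$ in polynomial time for fixed $G$. Any reduction can be restricted to the union of $|G|$ cones. By (S1) and (S2), antichains of clusters in such a union have at most $|G|(k^2+k)$ members. A reduction $g$ of posets of clusters is determined by the upward closed sets $g^{-1}[{\uparrow}c]$, one for each cluster $c$ of $G$, and each of these is generated by an antichain. So there are only polynomially many candidates, and we test each against Lemma 4.2. □

*Remark* 5.4. It follows that a slender logic $L$ itself has the finite model property and is coNP-complete, since $A\in L$ iff $\Box A\in\mathrm{Gr}(C)$ for any calculus $C$ for $L$. Considering rooted models shows that $L$ is axiomatised over S4 by the finitely many formulae $\bigvee_i\Box A_i$ corresponding to the generators of $C$. For $L\supseteq\mathsf{S4.3}$ these are the theorems of Bull, Spaan, and Fine.

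## 6 Counting Grafts via Antichains

We now turn to the logics that are not slender. In order to vary the calculus while keeping its logic fixed, we need antichains that survive the addition of a fixed frame.

**Lemma 6.1** (Continuum)**.** *Let $E$ and infinitely many frames $X_n$ be finite $t$-transitive $L$-frames such that $X_n\preceq X_m\sqcup E$ only if $n=m$. Then there are $2^{\aleph_0}$ calculi over $L$. If $E$ refutes some $\mathcal E\in C_L^{\max}$, then $L$ has $2^{\aleph_0}$ grafts.*

*Proof.* For a non-empty set $S$ of indices let $C_S:=\mathrm{Th}\{X_m\sqcup E:m\in S\}$. By (1), $\mathcal J_t(X_n)\in C_S$ iff $n\notin S$. This proves the first claim. Further, $C_S\cap C_L^{\max}$ is a calculus for $L$. It contains $\mathcal E\mid\mathcal J_t(X_n)$, where the two parts have disjoint variables, iff $n\notin S$. Now apply Theorem 2.4. □

**Lemma 6.2** (Antichains)**.** *For each of the seven families and each finite S4-frame $E$, there are infinitely many finite posets $X_n$ whose cones are reducts of members of the family, such that $X_n\preceq X_m\sqcup E$ only if $n=m$.*

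*Proof.* Put $h:=|E|+4$ and let $n,m\ge h+5$. In each case we define $X_n$ and suppose that $f$ reduces $X_m\sqcup E$ to $X_n$. Worlds of $X_m$ are primed. Preimages of incomparable worlds are incomparable. As $f$ maps cones onto cones, a world whose cone is larger than $E$ has all its preimages in $X_m$.

**Forks and diamonds.** Let $X_n$ have worlds $y_i$ and $r_i$ for $i\in\mathbb Z_n$, where $r_i$ sees $y_j$ iff $j\notin\{i,i+1\}$. For diamonds, add a top.

Choose a preimage $r_i^*$ of each $r_i$. By the size of its cone, it is one of the $r'_l$. Choose a preimage $y_j^*$ of $y_j$ seen by $r_{j+1}^*$. It is not the top, because $r_j^*$ does not see it. So it is one of the $y'_l$. The pairs $(r_i,y_j)$ such that $r_i$ does not see $y_j$ form a cycle of length $2n$. Our choices embed it as a subgraph into the corresponding cycle of length $2m$. Hence $n=m$.

**Hooks.** Take a chain $c_0,\dots,c_{n+1}$ in which $c_{i+1}$ sees $c_i$. For each $i$ with $h\le i\le n$, add $y_i$, a root $r_i$, and, if $\varepsilon=1$, a world $u_i$, so that together with $c_0,\dots,c_{i+1}$ they form the $\varepsilon$-hook of index $i$. For $i\in\{h,n\}$ add a second copy of $r_i$, with the same proper successors. This is $X_n$. The *block* of $r_i$ consists of $y_i,c_i,c_{i+1}$ and, if present, $u_i$. These are exactly the worlds occurring in incomparable pairs in ${\uparrow}r_i$.

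The cone of $r_i$ has at least two incomparable pairs, whereas the cones of worlds other than the roots have at most one. So each preimage of a copy of $r_i$ is a copy of some $r_j'$. Every member of the block of $r_i$ has a preimage in the block of $r'_j$. Thus $f$ is a monotone bijection between these isomorphic finite posets, and hence an isomorphism. Blocks have no non-trivial automorphisms, so

$$f(y_j')=y_i,\qquad f(c_j')=c_i,\qquad f(c'_{j+1})=c_{i+1}\ .$$

No other $c'_l$ is mapped to $c_i$: for $l<j$ its image is seen by $y_i$, and for $l>j$ its image sees $c_{i+1}$. Therefore $j=j(i)$ is determined by $i$, and $j(i+1)=j(i)+1$. For $i\in\{h,n\}$, the two copies of $r_i$ have distinct preimages of index $j(i)$. So $j(h),j(n)\in\{h,m\}$, and $j(n)-j(h)=n-h$ gives $n=m$.

**Towers.** Let $X_n$ be the tower of index $n$ together with worlds $e_h$ and $e_n$, where $e_i$ has the same proper successors as $a_i$ and is seen by no other world.

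A preimage of the root of the tower lies in $X_m$. In its cone, preimages of $a_i$ and $b_i$ are incomparable, so they form a pair, of index $j(i)$ say. No other pair is mapped onto $\{a_i,b_i\}$, since worlds from different pairs are comparable. The function $j$ is strictly increasing. In fact $j(i+1)=j(i)+1$, because no world of $X_n$ sees both $a_i,b_i$ and is seen by both $a_{i+1},b_{i+1}$. A preimage of $e_i$ lies in $X_m$, sees both worlds of the pair $j(i)-1$, and sees neither world of the pair $j(i)$. It must be $e'_{j(i)}$. Again $j(h),j(n)\in\{h,m\}$, and $n=m$.

**Combs.** Let $\Gamma_n$ be the graph on $\{h,\dots,n\}$ with the edges $\{i,i+1\}$, $\{h,h+2\}$, and $\{n-2,n\}$. It consists of two triangles joined by a path, so it embeds as a subgraph into $\Gamma_m$ only if $n=m$. Let $X_n$ be the $\varepsilon$-comb of index $n$ with an additional world $g_{ab}$ for each edge $\{a,b\}$ with $a<b$, which sees $c_{a-1}$ and $\ell_b$. Its cone is a comb of index $a$.

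Fix a preimage of $c_n$, necessarily in $X_m$. It properly sees a preimage of $c_2$. This lies on the chain, since leaves have too small cones and the additional worlds have no proper predecessors. For $a\ge h$, the leaf $\ell_a$ is incomparable with $c_2$, so no world of the chain is mapped to it. Hence all preimages of $\ell_a$ that are properly seen in $X_m$ are leaves, and there is at least one. Let $\tau(a)$ be the least $p$ with $f(\ell'_p)=\ell_a$.

Consider an edge $\{a,b\}$ of $\Gamma_n$, named so that $\tau(a)<\tau(b)$. Some world with a cone larger than $E$ properly sees $\ell_b$ but does not see $\ell_a$, namely $c_b$ if $b<a$ and $g_{ab}$ otherwise. A preimage of it sees some $\ell_q'$ with $q\ge\tau(b)$, but not $\ell'_{\tau(a)}$. So this preimage is some $g'_{ij}$ with $i\le\tau(a)<\tau(b)\le j$. It follows that $\{\tau(a),\tau(b)\}$ is an edge of $\Gamma_m$. Thus the injection $\tau$ embeds $\Gamma_n$ into $\Gamma_m$, and $n=m$. □

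We can now collect our results.

**Theorem 6.3** (Dichotomy)**.** *For every logic $L\supseteq\mathsf{S4}$ the following are equivalent:*

1. *$L$ is slender;*
2. *each of the seven families has a member that is not an $L$-frame;*
3. *the finite $L$-frames are well-quasi-ordered by $\preceq$;*
4. *every calculus over $L$ is finite;*
5. *every calculus over $L$ has a finitely axiomatisable graft;*
6. *every calculus over $L$ has a coNP-complete graft;*
7. *every calculus over $L$ has a decidable graft.*

*If they fail, there are $2^{\aleph_0}$ calculi over $L$.*

*Proof.* The first two conditions are equivalent by Proposition 3.3. They imply the others by Theorems 4.3, 5.2, and 5.3. If they fail, apply Lemma 6.2 with $E$ a single reflexive world. The $X_n$ are $L$-frames since their cones are, and they form an infinite antichain. By Lemma 6.1 and Theorem 2.4, there are $2^{\aleph_0}$ calculi over $L$ with pairwise distinct grafts. So the last four conditions fail for reasons of cardinality. □

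**Theorem 6.4** (Trichotomy)**.** *Let $L\supseteq\mathsf{S4}$ be a logic with the finite model property. Then $L$ has exactly one graft if it has the disjunction property, exactly $\aleph_0$ grafts if it is slender, and $2^{\aleph_0}$ grafts otherwise.*

*Proof.* The first case is Corollary 2.5.

If $L$ is slender with parameter $k$, it has at most countably many grafts by Theorem 5.2. Let $D_n$ be the $n$-element antichain, and let $C_n$ be the calculus of the class consisting of $D_n$ and all finite rooted $L$-frames. This is a calculus for $L$. Finite rooted $L$-frames have at most $k$ maximal clusters, so for $n\ge k$ we have $\mathcal J(D_{n+1})\in C_n\setminus C_{n+1}$. Hence these calculi form an infinite descending chain.

In the remaining case, there are non-theorems $A_1,\dots,A_n$ with $\bigvee_i\Box A_i\in L$. The hypersequent $A_1\mid\dots\mid A_n$ belongs to $C_L^{\max}$. By the finite model property, it is refuted in a disjoint union $E$ of $n$ finite $L$-frames. Now apply Proposition 3.3 and Lemmata 6.2 and 6.1. □

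**Example 6.5.** A finite S5-frame is given by the partition listing its cluster sizes, and $\preceq$ is inclusion of Young diagrams. By Lemmata 2.2 and 5.1 and by (1), the grafts of S5 correspond bijectively to the downward closed sets of non-empty Young diagrams that contain all diagrams with one row. The smallest such set gives K5.

*Remark* 6.6. It is decidable whether the extension of S4 by a given axiom $A$ satisfies condition 2 of Theorem 6.3. Indeed, the member of index $n$ of each family is first-order definable, uniformly in $n$, on a fixed number of copies of the linear order $\{1,\dots,n\}$. So the question whether some member refutes $A$ belongs to the monadic second-order theory of finite linear orders, which is decidable [Büc60].

## 7 Extensions and Modifications

Section 2 and Lemmata 4.1 and 6.1 do not depend on S4. We use them to treat some further logics, including K5 itself.

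### 7.1 Tabular Logics and Extensions of K45

**Theorem 7.1.** *Every logic $L$ that is tabular or contains K45 has exactly $\aleph_0$ grafts.*

*Proof.* Such a logic is locally tabular, and its frames are $t$-transitive for some $t$. Thus an $L$-model realises only finitely many theories in the variables of a given hypersequent. Sending worlds to their theories is then a p-morphism with definable fibres onto a finite frame. As in Lemma 5.1, it follows that a calculus for $L$ is determined by its finite frames. These form a downward closed class, and a countable wqo has only countably many downward closed subsets. So for the upper bound it suffices to show that the finite $L$-frames form a wqo.

If $L$ is tabular, their cones have at most $m$ worlds for some $m$. Regard a frame as a forest in which every world $x$ is a root. Use an enumeration $x_1=x,x_2,\dots,x_m$ of ${\uparrow}x$ as the names of $x$, and the isomorphism type of this enumerated cone as its label. For $\sigma$ as in Lemma 4.1, the map $(\sigma x)_a\mapsto x_a$ is well defined and is a reduction.

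A connected finite K45-frame is either a single world without successors, or a reflexive cluster of $c\ge1$ worlds together with $r\ge0$ irreflexive worlds seeing all of it. Decreasing $c$ or $r$ gives a reduct. Hence the connected frames form a wqo, and so do their disjoint unions by Higman's Lemma.

For the lower bound, let $D_n$ consist of $n$ disjoint copies of a fixed finite $L$-frame. For large $n$ it is not a reduct of a rooted $L$-frame, because such reducts have bounded size in the tabular case and are connected in the other. Now argue as in Theorem 6.4. □

### 7.2 The Modal Cube

**Theorem 7.2** (The modal cube)**.** *The logics of the modal cube have the following numbers of grafts.*

| Logics | Grafts |
|---|---|
| K, KD, KT, K4, KD4, S4, KDB, KTB | $1$ |
| K45, KD45, KB5, S5 | $\aleph_0$ |
| KB, K5, KD5 | $2^{\aleph_0}$ |

*Proof.* All these logics are Kripke complete. For the first row we use Corollary 2.5. For the first six logics, finitely many countermodels can be joined by a new reflexive root that sees all worlds.

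For KDB and KTB, unravel each countermodel from the refuting world and take the symmetric closure, adding loops in the case of KTB. The projection onto the original model is still a p-morphism. By seriality, each tree has a node whose distance from the root exceeds the modal depth of the formulae concerned. Joining these nodes by symmetric edges gives a rooted frame for the logic, and does not affect the truth of the formulae at the old roots.

The second row follows from Theorem 7.1. For the third row we use Lemma 6.1 with $t=2$.

For KB, let $E$ be the disjoint union of a reflexive world and a world without successors. It refutes $\Rightarrow\Box\bot\mid\Box\bot\Rightarrow$, which is valid in all rooted symmetric frames. Let $X_n$, for $n\ge2$, be the irreflexive complete graph on $n$ worlds. A reduction of $X_m\sqcup E$ to $X_n$ must have domain $X_m$. It is injective because $X_n$ is irreflexive, so $n=m$.

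For K5 and KD5, let $E$ consist of two isolated reflexive worlds. It refutes $\Diamond\Box p\Rightarrow\ \mid\Diamond\Box\neg p\Rightarrow$, which is valid in all rooted Euclidean frames. For $n\ge3$, let $X_n$ consist of a cluster $\{y_j:j\in\mathbb Z_n\}$ and irreflexive worlds $r_i$ seeing exactly the $y_j$ with $j\notin\{i,i+1\}$. This frame is serial and Euclidean. Preimages of the $r_i$ in $X_m\sqcup E$ are irreflexive, and so are among the $r'_l$. The argument for forks in Lemma 6.2 now gives $n=m$. □

In particular, $\mathsf{KT}_\Box$ is the only graft of KT, whereas K5 is one of infinitely many grafts of S5.

## 8 Conclusion

We have shown that a graft retains exactly the derivable hypersequents of its crown calculus. Above S4, finite axiomatisability and coNP-completeness hold for the grafts of all calculi over a logic precisely when that logic is slender. This determines the number of grafts of every extension of S4 with the finite model property, and the same methods settle the tabular logics and the modal cube.

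**Future work.** Theorem 6.4 leaves open the number of grafts of those extensions of S4 that have neither the finite model property nor the disjunction property. We do not know whether it can be finite. It would also be interesting to extend Theorem 6.3 to K4, where irreflexive worlds obstruct the collapses used in Proposition 3.3. Finally, the finite calculi of Theorem 5.2 use cut in the crown, and it remains to determine which of them have analytic presentations.
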